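\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bt}{{\bm\tau}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{Interfering Sources in Shared Preemptive Queues:\\
Approximating the Age of Information without State Space Explosion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the age of information (AoI) in a two-hop edge computing system in which $N$ independent Poisson sources reach a shared server through dedicated transmitters. All servers are exponential, bufferless and preemptive. The interference seen by a tagged source has $2^{N-1}$ states, and the reductions proposed for it have had no error guarantee. We prove that, for every $N$ and all rates, the interference can be replaced by a linear model of order $\exp\big((\log\frac1\varepsilon)^{2/3+o(1)}\big)$ that gives the AoI distribution within $\varepsilon$ and the mean AoI within relative error $\varepsilon$. This bound does not depend on $N$ or on the rates, and it grows more slowly than every power of $1/\varepsilon$. The model is built with $O(N\log^2\frac1\varepsilon)+\varepsilon^{-o(1)}$ arithmetic operations. In contrast, an exact matrix-exponential representation can require order at least $2^{N-1}$. An order $\varepsilon^{-o(1)}$ independent of $N$ also suffices for independent interfering Markovian arrival processes of fixed order that satisfy a uniform regularity condition, at arbitrary speeds. For the two-hop system, we further show that the mean AoI lies between $58/59$ and $4/3$ times its Poisson approximation, and that $4/3$ is best possible.
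\end{abstract}

\section{Introduction}
A sensor that cannot process its own measurements may send them to a nearby edge server. The results are useful only while they are fresh, and their freshness depends on all the other devices that use the same server. To dimension such a system, one must quantify the effect of a large and heterogeneous population on each of its members.

Freshness is commonly measured by the age of information (AoI) \cite{survey}. For Markovian systems, it can be obtained with stochastic hybrid systems \cite{yateskaul} or with absorbing Markov chains (AMC) \cite{akargamgam}. When the competing sources reach the server as Poisson streams, they can often be merged into one stream. The size of the model is then independent of their number \cite{yateskaul,dogan,erlang}. This simplification is lost once each stream has passed through a queue of its own.

In this work, we consider the two-hop system of Akar, Bastopcu, Ulukus and Ba\c{s}ar \cite{source}, in which each of $N$ sources has a preemptive transmitter that feeds a common preemptive server. Reference \cite{source} describes the interference by a Markov modulated Poisson process (MMPP) with $2^{N-1}$ states. It reduces this process to two states by the moment matching of \cite{heffes}, and tests the reduction numerically for $N\le 11$. This leaves open whether a small interference model can deliver a \emph{prescribed} accuracy for every population, and whether it can be found without forming the large chain.

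Related studies also rely on approximate interference models. The mean-field offloading game of \cite{mfg} replaces the output of the other transmitters by a Poisson stream. Reference \cite{inoue} analyzes a renewal stream in a first-come first-served queue with Poisson background traffic, motivated by limit theorems for superpositions. Outside the AoI literature, \cite{buchholz} aggregates Markovian components by least squares. We know of no earlier bound on the AoI error of a reduced interference model that is uniform in the population and the rates.

For exponential service times, we obtain the following results.
\begin{itemize}
\item For every $N$ and all rates, an interference model of order $\varepsilon^{-o(1)}$, independent of $N$, gives the distribution of the AoI within $\varepsilon$ and its mean within relative error $\varepsilon$. It is built with a number of arithmetic operations linear in $N$ (Theorem~\ref{thm:main}). The theorem also covers independent Markovian interferers of fixed order under the regularity condition of Definition~\ref{def:reg}.
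\item Approximation cannot be avoided, since the Laplace transform of the AoI can have degree at least $2^{N-1}$ (Proposition~\ref{prop:lower}).
\item In the two-hop system, the mean AoI lies between $58/59$ and $4/3$ times its Poisson approximation, and $4/3$ is sharp (Theorem~\ref{thm:poisson}).
\end{itemize}
We work with the actual departure processes of the transmitters. These differ from the MMPP that is treated as exact in \cite{source}, as we explain in Section~\ref{sec:model}.

Several ingredients have precedents in other fields. Collective variables weighted by polynomials in the individual parameters are used to simulate spin baths \cite{fauseweh,rohrig}. Power sums summarize heterogeneous populations in \cite{lindoy,daskalakis}. Our error analysis adapts the complex interpolation method of \cite{barvinok}, and Lemma~\ref{lem:decay} uses a modified energy of the kind found in hypocoercivity theory \cite{dms}. What makes these tools applicable here is a change of variables in which the AMC is dissipative for all rates (Proposition~\ref{prop:exact}).

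\section{Markovian Arrival Process}
We write $\ip{x}{y}=x^*y$ and $\re X=(X+X^*)/2$. Norms are Euclidean, $\succeq$ is the semidefinite order, and a scalar added to a matrix stands for a multiple of the identity.

A Markovian arrival process (MAP) of order $m$ is given by an irreducible generator $Q$ and a nonzero matrix $R\ge0$ holding the rates of the transitions that produce an arrival. The off-diagonal entries of $Q-R$ are nonnegative. An MMPP is a MAP with diagonal $R$. All our MAPs are stationary, with stationary row vector $\pi$. The time reversal of a MAP is again a MAP, and \emph{we always let $(Q,R)$ describe the reversed process}.

Let $e_0,\dots,e_{m-1}$ be the unit vectors and let $P=I-e_0e_0^T$. Take a real invertible matrix $S$ such that $Se_0$ is the vector of ones and $\pi S=e_0^T$. We call
\[
L_n=-S^{-1}QS,\qquad D_n=S^{-1}RS
\]
a \emph{representation} of stream $n$. It satisfies $L_n=PL_nP$, and the arrival rate is $r_n=e_0^TD_ne_0$.

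\begin{definition}\label{def:reg}
Let $\kappa\ge1$. A representation is \emph{$\kappa$-regular}, with speed $c_n>0$, if
\begin{equation}\label{eq:reg}
r_n\le\kappa c_n,\quad \|L_n\|\le\kappa c_n,\quad \|D_n\|\le\kappa r_n,\quad
\re L_n\succeq\frac{c_nP}{\kappa},\quad \re(L_n+D_n)\succeq\frac{r_n+c_nP}{\kappa}.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:reg}
Every MAP has a $\kappa$-regular representation for some $\kappa$. One value of $\kappa$ serves all members of a compact family of MAPs of order $m$, together with all their time rescalings.
\end{lemma}
\begin{proof}
Choose the columns of $S$ orthonormal in $\ell^2(\pi)$. For real $f$, we have
\begin{align*}
-2\ip{f}{Qf}_\pi&=\sum_{i\ne j}\pi_iQ_{ij}(f_i-f_j)^2,\\
2\ip{f}{(R-Q)f}_\pi&=\sum_{i\ne j}\pi_i(Q-R)_{ij}(f_i-f_j)^2+\sum_{i,j}\pi_iR_{ij}(f_i^2+f_j^2).
\end{align*}
By irreducibility, the first form vanishes only on constants and the second only at $f=0$. Hence \eqref{eq:reg} holds with $c_n=r_n$ and some $\kappa$. The conditions are invariant under time rescaling. Finally, $S$ can be chosen continuously in $Q$ by the Gram--Schmidt procedure, which gives uniformity on compact families.
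\end{proof}

The superposition of independent streams $2,\dots,N$ is represented on $\Hs=(\mathbb C^m)^{\otimes(N-1)}$ by Kronecker sums. We put
\begin{equation}\label{eq:super}
L=L_2\oplus\cdots\oplus L_N,\quad D=D_2\oplus\cdots\oplus D_N,\quad H=L+D,\quad
\Omega=e_0^{\otimes(N-1)},\quad r=\sum_{n=2}^Nr_n .
\end{equation}
Note that $L\Omega=L^T\Omega=0$. We also regard $L_n$ and $D_n$ as operators on the $n$th factor of $\Hs$, and write $P_n$ for $P$ acting on that factor. Sums over $n$ run from $2$ to $N$.

\section{Absorbing Markov Chain (AMC) Method in Reversed Time}
Consider a bufferless preemptive server of rate $\sigma$. It is fed by a tagged MAP $(L_1,D_1)$ and by independent interference $(L,D)$. Let $A$ be the time, in steady state, since the most recently delivered tagged packet entered this server.

We generate service completions by a Poisson clock of rate $\sigma$. A packet is delivered exactly when the clock ticks between its entry and the next entry. Hence $A$ is the duration of the following search into the past. In mode 0, where the search starts, we wait for a tick and then switch to mode 1. In mode 1, we wait for an entry. If that entry is tagged, we stop, and otherwise we return to mode 0.

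The mode and the states of the reversed MAPs form an AMC. Let $F_i(t)$ be its vector of survival probabilities from mode $i$, in the coordinates of the representations. With $L_*=L_1\oplus L$ and $D_*=D_1\oplus D$, the backward equations are
\[
\dot F_0=-L_*F_0+\sigma(F_1-F_0),\qquad \dot F_1=-(L_*+D_*)F_1+(I\otimes D)F_0 .
\]
In terms of $f=F_0$ and $d=F_0-F_1$, they become
\begin{equation}\label{eq:fd}
\dot f=-L_*f-\sigma d,\qquad \dot d=-(\sigma+L_*+D_*)d+(D_1\otimes I)f .
\end{equation}
Here $f(0)=e_0\otimes\Omega$, $d(0)=0$ and $\Pb(A>t)=\ip{e_0\otimes\Omega}{f(t)}$.

\section{System Model}\label{sec:model}
In the \emph{two-hop system}, source-$n$, $1\le n\le N$, generates packets as a Poisson process of rate $\lambda_n$. Its transmitter has service rate $\mu_n$ and feeds a shared server of rate $\sigma$. All servers are exponential and bufferless, and an arriving packet discards the one in service. All arrival processes and service times are independent, and $N\ge2$. The steady-state AoI $\Delta_1$ is the time since the generation of the latest source-1 packet completed by the shared server. Put
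\[
c_n=\lambda_n+\mu_n,\qquad r_n=\lambda_n\mu_n/c_n\le c_n/4 .
\]

The idle/busy state of a transmitter is a reversible chain. In reversed time, a departure is a jump from idle to busy. Thus
\[
Q=\begin{bmatrix}-\lambda_n&\lambda_n\\ \mu_n&-\mu_n\end{bmatrix},\qquad
R=\begin{bmatrix}0&\lambda_n\\0&0\end{bmatrix},
\]
and the matrix $S$ with columns $(1,1)^T$ and $(-\lambda_n/\mu_n,1)^T$ gives
\begin{equation}\label{eq:twohop}
L_n=\begin{bmatrix}0&0\\0&c_n\end{bmatrix},\qquad D_n=r_n\begin{bmatrix}1&1\\-1&-1\end{bmatrix}.
\end{equation}
We have $\|D_n\|=2r_n$ and $\re(L_n+D_n)=\diag(r_n,c_n-r_n)$. Therefore this representation is \emph{2-regular for all rates}.

Reference \cite{source} uses $R=\diag(0,\mu_n)$ for the interferers. That MMPP emits a geometric number of packets per busy period, whereas the transmitter emits exactly one. At lag $t>0$, the covariance density of the MMPP is $(r_n\mu_n^2/c_n)e^{-c_nt}$, while that of the departures is $-r_n^2e^{-c_nt}$. Section~\ref{sec:num} shows the effect on the AoI.

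In the \emph{general system}, source-1 and the shared server are as above. The interfering streams are independent MAPs of order $m$, given by $\kappa$-regular representations and their speeds. By Lemma~\ref{lem:reg}, this includes the MMPP model of \cite{source}, with $\kappa$ depending only on the range of the ratios $\mu_n/\lambda_n$. We abbreviate
\[
c=c_1,\qquad a=r_1c,\qquad u=\sqrt{\sigma r_1},\qquad b=\sigma+r .
\]

When the search of the previous section stops, the reversed tagged transmitter has just become busy. The packet in question was generated at the next generation epoch in reversed time. This epoch is either a jump to idle, which has rate $\mu_1$, or a preemption, which has rate $\lambda_1$. By the strong Markov property,
\begin{equation}\label{eq:conv}
\Delta_1=A+B,\qquad\text{where $B$ is exponential with rate $c$ and independent of $A$.}
\end{equation}

\section{Analytical Method}
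\subsection{Exact Model}
For any two square matrices $L,H$ of equal size, define
\begin{equation}\label{eq:T}
\A(L,H)=T\otimes I+\diag(L,L,H,H),\qquad
T=\begin{bmatrix}0&0&u&0\\0&c&-u&\sqrt{\sigma c}\\-u&-u&\sigma&\sqrt a\\0&0&-\sqrt a&\sigma+c\end{bmatrix}.
\end{equation}
We write $\A$ for this matrix when $L,H$ are given by \eqref{eq:super}, and we put $\e=(\Omega,0,0,0)$.

\begin{proposition}\label{prop:exact}
In the general system, $\Pb(A>t)=\ip{\e}{e^{-t\A}\e}$ and $\E[\Delta_1]=1/c+\ip{\e}{\A^{-1}\e}$. Moreover,
\begin{equation}\label{eq:diss}
\re T\succeq\diag\Big(0,\frac c4,\frac\sigma2,c\Big)\qquad\text{and}\qquad
\re T\succeq\diag\Big(0,0,\frac\sigma2,c+\frac\sigma2\Big).
\end{equation}
\end{proposition}
\begin{proof}
Write $f=e_0\otimes f_0+e_1\otimes f_1$, and likewise for $d$. Put $d_+=d_0+d_1$. Equations \eqref{eq:fd} and \eqref{eq:twohop} give
\begin{align*}
\dot f_0&=-Lf_0-\sigma d_0,& \dot d_0&=-(\sigma+H)d_0-r_1d_++r_1(f_0+f_1),\\
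\dot f_1&=-(L+c)f_1+\sigma d_0-\sigma d_+,& \dot d_+&=-(\sigma+c+H)d_++cd_0 .
\end{align*}
Thus $x=(f_0,f_1,\sqrt{\sigma/r_1}\,d_0,\sqrt{\sigma/c}\,d_+)$ solves $\dot x=-\A x$ with $x(0)=\e$. The matrix $-\A$ is similar to the sub-generator of the AMC, so it is stable. Integration and \eqref{eq:conv} give the mean.

For $x\in\mathbb C^4$, the inequality $2u\le\sqrt{\sigma c}$ yields
\[
\re\ip{x}{Tx}\ge c|x_2|^2+\sigma|x_3|^2+(\sigma+c)|x_4|^2-\sqrt{\sigma c}\,|x_2||x_3|-\sqrt{\sigma c}\,|x_2||x_4| .
\]
Bound the first product by $\frac c2|x_2|^2+\frac\sigma2|x_3|^2$. Bounding the second by $\frac c4|x_2|^2+\sigma|x_4|^2$, or by $\frac c2|x_2|^2+\frac\sigma2|x_4|^2$, gives the two parts of \eqref{eq:diss}.
\end{proof}

We record two consequences. Let $x=\A^{-1}\e$ and $y=ux_3$. The first block row gives $\ip{\Omega}{y}=1$. Since $\re L\succeq0$ and $\re H\succeq r/\kappa$, we get $\E[A]=\ip{x}{\A x}\ge(\sigma/2+r/\kappa)/u^2$. Also $\E[A]\ge1/\sigma$, because the search needs a tick. Therefore
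\begin{equation}\label{eq:gamma}
\gamma:=\frac{u^2}{b+r_1}\quad\text{satisfies}\quad \frac1\gamma\le(2\kappa+1)\,\E[\Delta_1]\quad\text{and}\quad\gamma\le\min(\sigma,r_1).
\end{equation}
Next, let $L^+$ be the inverse of $L$ on $\Omega^\perp$, with $L^+\Omega=0$. Eliminating $x_1,x_2,x_4$ from the third block row gives
\begin{equation}\label{eq:G}
Gy=u^2\,\E[\Delta_1]\,\Omega,\qquad
G=\sigma+H+a\sigma L^+(L+c)^{-1}+a\big(1+\sigma(L+c)^{-1}\big)(\sigma+c+H)^{-1}.
\end{equation}

The exponential size of the exact model cannot be removed.

\begin{proposition}\label{prop:lower}
In the two-hop system, suppose that the $2^{N-1}$ sums $\sum_n\nu_n$ with $\nu_n\in\{\lambda_n,\mu_n\}$ are distinct. Then, for all sufficiently small $\lambda_1$, the rational function $\E[e^{-s\Delta_1}]$ has degree at least $2^{N-1}$.
\end{proposition}
\begin{proof}
Fix $s>0$ and let $x=(s+\A)^{-1}\e$. The first block row gives $\E[e^{-sA}]=u\ip{\Omega}{x_3}$. The last two give
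\[
\big(s+\sigma+H+a(s+\sigma+c+H)^{-1}\big)x_3=u(x_1+x_2).
\]
As $\lambda_1\to0$, we have $u,a\to0$ and $x\to\e/s$. Hence
\[
u^{-2}\,\E[e^{-s\Delta_1}]\to\frac{\mu_1}{s(s+\mu_1)}\ip{\Omega}{(s+\sigma+H)^{-1}\Omega}.
\]
The limit has at least $2^{N-1}$ poles, since
\[
\ip{\Omega}{e^{-tH}\Omega}=\prod_n\frac{\mu_n^2e^{-\lambda_nt}-\lambda_n^2e^{-\mu_nt}}{\mu_n^2-\lambda_n^2}.
\]
A rational function that is a pointwise limit on $(0,\infty)$ of rational functions of degree at most $p$ has degree at most $p$. To see this, normalize the coefficients and pass to a convergent subsequence. The claim follows.
\end{proof}

\subsection{Reduced Model}
A \emph{reduced model of order $M$} is a pair of real $M\times M$ matrices $(\hat L,\hat H)$, used in place of $(L,H)$. With $\hat\A=\A(\hat L,\hat H)$ and $\hat\e$ the first unit vector, it gives the estimates
\begin{equation}\label{eq:est}
\hat F(t)=e^{-ct}+\int_0^tce^{-c(t-s)}\ip{\hat\e}{e^{-s\hat\A}\hat\e}\,ds,\qquad
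\hat\Delta=\frac1c+\ip{\hat\e}{\hat\A^{-1}\hat\e}
\end{equation}
of $\Pb(\Delta_1>t)$ and $\E[\Delta_1]$. The function $\hat F$ is matrix-exponential of order $4M+1$. We do not require the pair to come from a MAP. Operation counts refer to exact real arithmetic, in which comparisons, square roots and rounding to a power of two also have unit cost. From now on, $C$ denotes constants that depend only on $m$ and $\kappa$.

\begin{theorem}\label{thm:main}
Consider the general system. Let $0<\varepsilon<1$ and $k=2+\log(1/\varepsilon)$. From $\varepsilon$ and the interfering streams alone, one can compute a reduced model such that, for all $\lambda_1,\mu_1,\sigma>0$ and all $t\ge0$,
\begin{equation}\label{eq:main}
\big|\Pb(\Delta_1>t)-\hat F(t)\big|\le\varepsilon\exp\Big(-\frac{t}{C\,\E[\Delta_1]}\Big),\qquad
\big|\hat\Delta-\E[\Delta_1]\big|\le\varepsilon\,\E[\Delta_1].
\end{equation}
Its order is at most $M_\varepsilon$, and it is computed with at most $CNk^{d}+M_\varepsilon$ operations, where:
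\begin{enumerate}
\item[(i)] in the two-hop system, $d=2$, $M_\varepsilon=\exp\big(C(k\log k)^{2/3}\big)$, and $C$ is an absolute constant;
\item[(ii)] in the general system, $d=2m^2$ and $M_\varepsilon=\exp\big(Ck^{1-1/(d+3)}\log k\big)$.
\end{enumerate}
\end{theorem}

The reduced model is the orthogonal compression of $(L,H)$ to an explicit subspace. We first construct this subspace and compute the compression. We then prove a decay estimate that survives both compression and complex deformation of the sources. The error bound follows from the Schwarz lemma.

\paragraph{Step 1: The subspace.}
Fix an integer $K\ge2$ and put $\ell=\lceil\log_2K\rceil$. Define
\[
j_n=\lfloor\log_2c_n\rfloor,\qquad \bar c_n=2^{j_n},\qquad \Lambda=\sum_n\bar c_nP_n,\qquad V_n=D_n-r_n .
\]
We call $j_n$ the \emph{scale} of source-$n$. With $j_*=\lfloor\log_2r\rfloor$, give scale $j$ the weight
\[
w(j)=1+\big\lfloor|j-j_*|/\ell\big\rfloor .
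\]
Then
\begin{equation}\label{eq:scales}
\bar c_n\le rK^{1-w(j_n)}\ \text{ if }j_n\le j_*,\qquad
\bar c_n\ge\tfrac12rK^{w(j_n)-1}\ \text{ if }j_n>j_* .
\end{equation}

Let $\phi_n=(\phi_n',\phi_n'')$, where $\phi_n'$ lists the entries of $L_n-\bar c_nP$ and $\phi_n''$ lists those of $V_n$. In the two-hop system, take instead $\phi_n'=c_n-\bar c_n$ and $\phi_n''=r_n$. In both cases $\phi_n\in\mathbb R^d$, and the two matrices are fixed linear functions of $\phi_n'$ and $\phi_n''$, respectively.

A multi-index $\alpha=(\alpha',\alpha'')$ has weight $|\alpha'|+w(j)|\alpha''|$ at scale $j$. A \emph{label} is a triple $(j,i,\alpha)$ with $1\le i<m$ and $|\alpha''|\ge1$. Its weight is that of $\alpha$ at scale $j$. For a multiset $\bt=\{(j^l,i^l,\alpha^l):1\le l\le s\}$ of labels, put
\begin{equation}\label{eq:v}
v_\bt=\sum_{\substack{n_1,\dots,n_s\text{ distinct}\\ j_{n_l}=j^l\text{ for all }l}}\ \prod_{l=1}^s\phi_{n_l}^{\alpha^l}\,\big(e_{i^l}e_0^T\big)_{n_l}\ \Omega ,\qquad v_\emptyset=\Omega .
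\end{equation}
The weight of $\bt$ is the sum of the weights of its labels. Let $\U_h$ be the span of the $v_\bt$ of weight at most $h$. Let $\Hs_h$ be the span of the basis tensors with at most $h$ factors other than $e_0$. Then $\U_h\subseteq\Hs_h$. Both spaces are invariant under $\Lambda$, since $\Lambda$ is diagonal and $\Lambda v_\bt=(\sum_l2^{j^l})v_\bt$.

We define $(\hat L,\hat H)$ as the compressions of $(L,H)$ to $\U_K$, written in a real orthonormal basis that starts with $\Omega$.

\paragraph{Step 2: Size and computation.}
For $(i,i')\ne(0,0)$, define the operators and power sums
\[
E^{j,\alpha}_{ii'}=\sum_{n:\,j_n=j}\phi_n^\alpha\,(e_ie_{i'}^T)_n,\qquad p_{j,\alpha}=\sum_{n:\,j_n=j}\phi_n^\alpha .
\]
For $i,i'\ge1$, these operators act on \eqref{eq:v} as follows.
\begin{enumerate}
\item[(a)] If $|\alpha''|\ge1$, then $E^{j,\alpha}_{i0}$ adds the label $(j,i,\alpha)$ to $\bt$.
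\item[(b)] $E^{j,\alpha}_{ii'}v_\bt$ is a sum over the indices $l$ with $(j^l,i^l)=(j,i')$. In the $l$th term, label $l$ is replaced by $(j,i,\alpha^l+\alpha)$.
\item[(c)] $E^{j,\alpha}_{0i'}v_\bt$ is the sum, over the same indices $l$, of
\[
p_{j,\alpha^l+\alpha}\,v_{\bt\setminus l}-\sum_{l'\ne l:\ j^{l'}=j}v_{\bt(l,l')} .
\]
Here $\bt\setminus l$ omits label $l$, and $\bt(l,l')$ in addition replaces $\alpha^{l'}$ by $\alpha^{l'}+\alpha^l+\alpha$.
\end{enumerate}
Rules (a) and (b) are immediate. For (c), sum over all $n_l$ of scale $j$ and subtract the terms with $n_l=n_{l'}$. In each rule, the weight increases by at most the weight of $\alpha$ at scale $j$.

The operator $L-\Lambda$ is a linear combination of operators of type (b) and weight 1. The $(0,0)$ entry of $V_n$ vanishes, so $\sum_{n:j_n=j}V_n$ is a linear combination of operators of types (a)--(c) and weight $w(j)$. Thus
\begin{equation}\label{eq:filter}
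(L-\Lambda)\,\U_h\subseteq\U_{h+1},\qquad \Big(\sum_{n:\,j_n=j}V_n\Big)\U_h\subseteq\U_{h+w(j)} .
\end{equation}

\begin{lemma}\label{lem:size}
Let $W$ be the number of multisets of labels of weight at most $3K$. Then $\dim\U_K\le W$, and $(\hat L,\hat H)$ can be computed with $CNK^d+(KW)^C$ operations. Moreover, $\log W\le C(K\ell)^{2/3}$ in the two-hop system, and $\log W\le CK^{1-1/(d+3)}\ell$ in general.
\end{lemma}
\begin{proof}
We need $\ip{v_\bt}{Xv_{\bt'}}$ for $X\in\{I,L,H\}$ and $\bt,\bt'$ of weight at most $K$. Write $L=\Lambda+(L-\Lambda)$ and $H=r+L+\sum_nV_n$. Operators $E^{j,\alpha}_{ii'}$ with $w(j)>K$ contribute nothing, because vectors of $\U_K$ have the factor $e_0$ at every source of such a scale. At most $2\ell K$ scales remain.

By (a) and transposition,
\[
\ip{v_\bt}{Xv_{\bt'}}=\Big\langle\Omega,\prod_lE^{j^l,\alpha^l}_{0\,i^l}\,Xv_{\bt'}\Big\rangle .
\]
Expand the vector on the right by (a)--(c). Only multisets and power sums of weight at most $3K$ occur. The answer is the coefficient of $v_\emptyset$, since all other $v_\bt$ are orthogonal to $\Omega$. Each source contributes to at most $(3K+1)^d$ of the power sums. Once these are known, the expansion uses only matrices of order at most $W$. The Gram--Schmidt procedure, with zero vectors discarded, then gives $(\hat L,\hat H)$.

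Suppose that there are at most $\nu h^p$ labels of weight $h$, for each $h\le3K$. For $x>0$, the generating function of multisets gives
\[
\log W\le3Kx+\nu\sum_{q\ge1}\frac1q\sum_{h\ge1}h^pe^{-xqh}\le3Kx+C_p\,\nu x^{-p-1}.
\]
The choice $x=(\nu/K)^{1/(p+2)}$ yields $\log W\le (3+C_p)K^{1-1/(p+2)}\nu^{1/(p+2)}$.

Each value of $w$ is taken by at most $2\ell$ scales. In general, there are therefore at most $2\ell hm(h+1)^d$ labels of weight $h$, and we take $p=d+1$ and $\nu=C\ell$. In the two-hop system, $h=\alpha'+w(j)\alpha''$ with $\alpha''\ge1$. The number of labels is then at most $2\ell\sum_{w\le h}h/w\le C\ell^2h$, and we take $p=1$ and $\nu=C\ell^2$.
\end{proof}

\paragraph{Step 3: Uniform decay.}
Call a pair of operators $(L',H')$ \emph{admissible} on a subspace $\U\subseteq\Hs$ if, for all $x,y\in\U$,
\begin{equation}\label{eq:adm}
\re\ip{x}{L'x}\ge C^{-1}\|\Lambda^{1/2}x\|^2,\qquad |\ip{y}{L'x}|\le C\|\Lambda^{1/2}x\|\,\|\Lambda^{1/2}y\|,
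\end{equation}
and the same two inequalities hold for $H'$ with $r+\Lambda$ in place of $\Lambda$. Admissibility passes to subspaces. Let $\A_\U(L',H')$ denote the compression of $\A(L',H')$ to $\U^4$.

\begin{lemma}\label{lem:decay}
If $\U$ is $\Lambda$-invariant and $(L',H')$ is admissible on $\U$, then $\|e^{-t\A_\U(L',H')}\|\le2e^{-\gamma t/C}$ for all $t\ge0$.
\end{lemma}
\begin{proof}
Let $\dot x=-\A_\U(L',H')x$, and put
\[
\En=\|\Lambda^{1/2}x_1\|^2+c\|x_2\|^2+\|(b+\Lambda)^{1/2}x_3\|^2+c\|x_4\|^2 .
\]
Admissibility and the first part of \eqref{eq:diss} give $\frac{d}{dt}\|x\|^2\le-\En/C$.

Put $Z=b+r_1+\Lambda$, $J=uZ^{-1}$ and $X=\|Z^{1/2}Jx_1\|$. The operator $J$ preserves $\U$ and commutes with $\Lambda$. Also, $\|J\|\le\frac12$ and $u\|J\|\le\sigma$. By \eqref{eq:T},
\[
\frac{d}{dt}\ip{Jx_1}{x_3}=X^2+\ip{Jx_1}{ux_2-(\sigma+H')x_3-\sqrt a\,x_4}-\ip{L'x_1}{Jx_3}-u\ip{Jx_3}{x_3}.
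\]
The second term has modulus at most $CX\sqrt\En$. This follows from admissibility, together with $u^2Z^{-1}\preceq r_1\le c$ and $aZ^{-1}\preceq c$. The last two terms have modulus at most $C\En$. Hence
\[
\frac d{dt}\re\ip{Jx_1}{x_3}\ge\tfrac12X^2-C\En .
\]
For a small constant $\eta\in(0,1]$, the function $\Phi=\|x\|^2-\eta\re\ip{Jx_1}{x_3}$ therefore satisfies
\[
\dot\Phi\le-(\En+X^2)/C,\qquad \tfrac34\|x\|^2\le\Phi\le\tfrac54\|x\|^2 .
\]
The function $s\mapsto s+u^2/(b+r_1+s)$ increases on $[0,\infty)$, so $\Lambda+u^2Z^{-1}\succeq\gamma$. Since also $b,c\ge\gamma$, we have $\En+X^2\ge\gamma\|x\|^2$. Gr\"onwall's inequality completes the proof.
\end{proof}

\paragraph{Step 4: Complex deformation.}
Given positive integers $w_n$, define
\begin{equation}\label{eq:deform}
L(z)=\Lambda+z(L-\Lambda),\qquad H(z)=r+L(z)+\sum_nz^{w_n}V_n .
\end{equation}
At $z=1$ this is the true pair $(L,H)$. At $z=0$ it describes Poisson interference.

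\begin{lemma}\label{lem:deform}
There is $\delta>0$, depending only on $\kappa$, such that $(L(z),H(z))$ is admissible for all complex $z$ within distance $\delta$ of $[0,1]$, in each of the following cases:
\begin{enumerate}
\item[(I)] on $\Hs$, with $w_n=1$ for all $n$;
\item[(II)] on $\Hs_K$, with $w_n=w(j_n)$.
\end{enumerate}
The constants do not depend on $K$.
\end{lemma}
\begin{proof}
We first show that, on the stated space and whenever $|\eta_n|\le2^{w_n/2}$,
\begin{equation}\label{eq:form}
\Big|\sum_n\eta_n\ip{y}{V_nx}\Big|\le C\|(r+\Lambda)^{1/2}x\|\,\|(r+\Lambda)^{1/2}y\| .
\end{equation}
We have $V_n=P_nV_n+(1-P_n)V_nP_n$ and $\|V_n\|\le2\kappa r_n$. Thus
\[
|\ip{y}{V_nx}|\le2\kappa r_n\big(\|P_ny\|\|x\|+\|y\|\|P_nx\|\big),
\]
and it suffices to prove $\sum_n2^{w_n/2}r_n\|P_nx\|\le C\sqrt r\,\|(r+\Lambda)^{1/2}x\|$.

Consider first the sources with $w_n=1$ or $j_n>j_*$. They satisfy $2^{w_n}r_n/\bar c_n\le4\kappa$. If $w_n=1$, this follows from $r_n\le2\kappa\bar c_n$. Otherwise it follows from \eqref{eq:scales}, $r_n\le r$ and $K\ge2$. By the Cauchy--Schwarz inequality, these sources contribute at most
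\[
\Big(\sum 2^{w_n}r_n^2/\bar c_n\Big)^{1/2}\|\Lambda^{1/2}x\|\le\sqrt{4\kappa r}\,\|\Lambda^{1/2}x\| .
\]
The remaining sources have $w_n\ge2$ and $j_n\le j_*$, and occur only in case (II). For them, \eqref{eq:scales} gives $2^{w_n}r_n\le2\kappa r\,2^{w_n}K^{1-w_n}\le8\kappa r/K$. On $\Hs_K$ we have $\sum_n\|P_nx\|^2\le K\|x\|^2$. These sources thus contribute at most $(8\kappa r^2/K)^{1/2}\sqrt K\|x\|=\sqrt{8\kappa}\,r\|x\|$. This proves \eqref{eq:form}.

Since $L_n=P_nL_nP_n$ and $\|L_n\|\le2\kappa\bar c_n$, the operator $L-\Lambda$ satisfies the upper bound in \eqref{eq:adm}. For $s\in[0,1]$, the term of source-$n$ in $H(s)$ equals
\[
s^{w_n}(L_n+D_n)+(s-s^{w_n})L_n+(1-s)\bar c_nP_n+(1-s^{w_n})r_n .
\]
By \eqref{eq:reg}, its real part is at least $(r_n+\bar c_nP_n)/\kappa$. So $\re H(s)\succeq(r+\Lambda)/\kappa$, and similarly $\re L(s)\succeq\Lambda/\kappa$. Together with \eqref{eq:form}, this shows that $(L(s),H(s))$ is admissible.

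Finally, let $|z-s|\le\delta\le\frac14$. Then $|z^w-s^w|\le\delta w(5/4)^{w-1}\le C\delta\,2^{w/2}$. Hence $L(z)-L(s)$ and $H(z)-H(s)$ satisfy the respective upper bounds with a constant $C\delta$, where $C$ depends only on $\kappa$. Choose $\delta$ so that $C\delta\le1/(2\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a subspace $\U$ containing $\Omega$, put
\[
F_\U(z,t)=\big\langle\e,\exp\big(-t\A_\U(L(z),H(z))\big)\e\big\rangle .
\]
This is an entire function of $z$, and its value at $z=1$ does not depend on the exponents $w_n$. We compare $\Hs$ with $\Hs_K$ using deformation (I), and $\Hs_K$ with $\U_K$ using deformation (II).

In each comparison, the two functions have the same Taylor coefficients at $z=0$ up to order $K$. To see this, let $\mathcal W_h=\Hs_h^4$ in case (I) and $\mathcal W_h=\U_h^4$ in case (II). Expand $\A(L(z),H(z))=\sum_{q\ge0}z^q\A_q$. Then $\A_q\mathcal W_h\subseteq\mathcal W_{h+q}$. For $q=0$, this is invariance under $\Lambda$. For $q\ge1$, it holds in case (I) because each summand acts on one factor, and in case (II) by \eqref{eq:filter}. The coefficient $y_h(t)$ of $z^h$ in $\exp(-t\A(L(z),H(z)))\e$ solves
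\[
\dot y_h=-\sum_{q=0}^h\A_qy_{h-q},\qquad y_0(0)=\e,\qquad y_h(0)=0\ \ (h\ge1).
\]
By induction, $y_h(t)\in\mathcal W_h$. For $h\le K$, every term of this recursion lies in $\mathcal W_K$. The recursion is therefore unchanged by compression to any space that contains $\mathcal W_K$, which proves the claim.

Let $\mathcal O$ be the open $\delta$-neighborhood of $[0,1]$. Let $\psi$ map $\mathcal O$ conformally onto the unit disc with $\psi(0)=0$, and put $\theta=|\psi(1)|<1$. Fix $t$. In each comparison, the difference of the two functions vanishes to order $K+1$ at $0$. By Lemmas~\ref{lem:decay} and~\ref{lem:deform}, it is bounded on $\mathcal O$ by $4e^{-\gamma t/C}$. Composing with $\psi^{-1}$ and applying the Schwarz lemma, we bound its value at $z=1$ by $4\theta^{K+1}e^{-\gamma t/C}$. Adding the two comparisons gives
\[
\big|\Pb(A>t)-F_{\U_K}(1,t)\big|\le8\,\theta^Ke^{-\gamma t/C}.
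\]

We may assume $C\ge1$, so that $\gamma/C\le c/4$. By \eqref{eq:conv} and \eqref{eq:est},
\[
|\Pb(\Delta_1>t)-\hat F(t)|\le11\,\theta^Ke^{-\gamma t/C}.
\]
Lemma~\ref{lem:decay} also shows that $\hat\A$ is invertible and that $\hat\Delta=\int_0^\infty\hat F(t)\,dt$. In view of \eqref{eq:gamma}, both bounds in \eqref{eq:main} hold once $K=\lceil Ck\rceil$ with $C$ large enough. Lemma~\ref{lem:size} gives the order and the cost. In the two-hop system, $m=\kappa=2$, so all constants are absolute.
\end{proof}

In the two-hop system, the models of \emph{all} $N$ sources can be obtained with $N\varepsilon^{-o(1)}$ operations in total. Indeed, for every tagged source but at most one, $r$ is at least half of the total rate. So $j_*$ takes at most three values. For each of them, we compute the power sums of the whole population once, and subtract the term of the tagged source.

\subsection{Poisson Approximation}
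The model of order one has $\hat L=0$ and $\hat H=r$, which is Poisson interference. Let $T_0=T+\diag(0,0,r,r)$. Let $\xi$ and $\zeta$ solve $T_0\xi=T_0^T\zeta=(1,0,0,0)^T$. Elimination gives
\begin{equation}\label{eq:xi}
u(\xi_3,\xi_4)=(1,\beta),\qquad u(\zeta_3,\zeta_4)=(-1,\beta'),\qquad
\beta=\frac{\sqrt a}{b+c},\qquad \beta'=\Big(1+\frac\sigma c\Big)\beta ,
\end{equation}
and the mean AoI under Poisson interference is
\begin{equation}\label{eq:poisson}
\Delta_{\rm P}=\frac1c+\xi_1=\frac{\sigma+r}{\sigma r_1}+\frac{\sigma+c}{\sigma(\sigma+r+c)} .
\end{equation}
For this model, the error can be bounded with explicit constants.

\begin{theorem}\label{thm:poisson}
In the two-hop system, for every $N$ and all rates,
\[
\frac{58}{59}\le\frac{\E[\Delta_1]}{\Delta_{\rm P}}\le\frac43,\qquad
\Big|\frac{\E[\Delta_1]}{\Delta_{\rm P}}-1\Big|\le\frac{17}{8}\,\frac{\sum_{n\ge2}r_n^2}{(\sigma+r)^2}.
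\]
The constant $4/3$ cannot be improved.
\end{theorem}
In particular, the relative error is $O(1/N)$ when the interfering rates $r_n$ are comparable, uniformly in the load.

\begin{proof}
Put $V=D-r$ and $\mathcal V=\diag(0,0,V,V)$. Identify $\xi,\zeta$ with $\xi\otimes\Omega,\zeta\otimes\Omega$. Then $\A\xi=\e+\mathcal V\xi$ and $\A^T\zeta=\e+\mathcal V^T\zeta$. Also $\ip{\zeta}{\mathcal V\xi}=0$, because $\ip{\Omega}{V\Omega}=0$. It follows that
\[
\E[\Delta_1]-\Delta_{\rm P}=\ip{\mathcal V^T\zeta}{\A^{-1}\mathcal V\xi}.
\]
By \eqref{eq:twohop}, $V^T\Omega=-V\Omega=v$, where $v=\sum_nr_n(e_1e_0^T)_n\Omega$. So \eqref{eq:xi} gives
\[
u^2\big(\E[\Delta_1]-\Delta_{\rm P}\big)=\ip{p}{y},\qquad p=(v,-\beta'v),\quad q=(v,\beta v),
\]
where $y$ consists of the last two blocks of $\A^{-1}(0,0,q)$.

Let $\Gamma=\diag(\Gamma_3,\Gamma_4)$, with $\Gamma_3=\sigma/2+\re H$ and $\Gamma_4=\Gamma_3+c$. Write $\|q\|_*=\|\Gamma^{-1/2}q\|$. The second part of \eqref{eq:diss} gives $\ip{y}{\Gamma y}\le\ip{y}{q}$, that is,
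\[
\big\|\Gamma^{1/2}y-\tfrac12\Gamma^{-1/2}q\big\|\le\tfrac12\|q\|_* .
\]
Hence $|\ip{p}{y}-\frac12\ip{p}{\Gamma^{-1}q}|\le\frac14(\|p\|_*^2+\|q\|_*^2)$. Equivalently, $-\frac14\|p-q\|_*^2\le\ip py\le\frac14\|p+q\|_*^2$. With $S_i=\ip{v}{\Gamma_i^{-1}v}$ and $\rho=r_1/c\le\frac14$, this reads
\begin{equation}\label{eq:two}
-\rho\,\frac{(c+\sigma/2)^2}{(b+c)^2}\,S_4\ \le\ u^2\big(\E[\Delta_1]-\Delta_{\rm P}\big)\ \le\ S_3+\frac{\rho\,\sigma^2}{4(b+c)^2}\,S_4 .
\end{equation}
The matrix $\re H$ is diagonal. Its entry at $(e_1e_0^T)_n\Omega$ is $r+c_n-2r_n\ge r+2r_n$. Therefore
\begin{equation}\label{eq:S}
S_4\le S_3\le\sum_n\frac{r_n^2}{\sigma/2+r+2r_n}\le\min\Big(\frac r3,\ \frac2b\sum_nr_n^2\Big),\qquad
S_4\le\frac{r^2}{c+\sigma/2+3r}.
\end{equation}
Note that $u^2\Delta_{\rm P}\ge b$. Both outer terms of \eqref{eq:two} have modulus at most $\frac{17}{16}S_3$, which proves the second assertion. The right-hand term is at most $\frac r3(1+\frac{\sigma^2}{16b^2})\le\frac b3$, which proves the bound $4/3$.

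For the lower bound, put $g=c+\sigma$ and $x=r/g$. Since $s^2/(s+3r)$ increases in $s$, the left-hand term of \eqref{eq:two} has modulus at most $\rho g^2r^2/((g+r)^2(g+3r))$. By \eqref{eq:poisson}, $u^2\Delta_{\rm P}\ge r+\rho g^2/(g+r)$. The quotient of these two bounds increases in $\rho$. At $\rho=\frac14$, it equals
\[
\frac{x}{(1+x)(1+3x)}\cdot\frac{x}{(1+2x)^2}\le\frac{1}{4+2\sqrt3}\cdot\frac18<\frac1{59}.
\]

For sharpness, take $N=2$. Then \eqref{eq:G} and $\ip{\Omega}{y}=1$, for the vector $y$ of that equation, give
\begin{equation}\label{eq:N2}
u^2\,\E[\Delta_1]=G_{00}-G_{01}G_{10}/G_{11}.
\end{equation}
Let $\lambda_2=\mu_2=2r\to\infty$ with the other rates fixed. Then $G=r\left[\begin{smallmatrix}1&1\\-1&3\end{smallmatrix}\right]+O(1)$. Hence $u^2\E[\Delta_1]=\frac43r+O(1)$, whereas $u^2\Delta_{\rm P}=r+O(1)$.
\end{proof}

\section{Numerical Examples}\label{sec:num}
We first take $N=2$, $\lambda_1=\mu_1=1$, $\sigma=5$ and $\lambda_2=\mu_2$. Table~\ref{tab:ex} evaluates \eqref{eq:N2} and \eqref{eq:poisson}. For the MMPP of \cite{source}, we use its representation $L=\diag(0,4r)$, $H=r\left[\begin{smallmatrix}1&1\\1&5\end{smallmatrix}\right]$. In these examples, the MMPP moves the Poisson estimate away from the true value. As $r\to\infty$, its ratio to $\Delta_{\rm P}$ tends to $4/5$ by \eqref{eq:N2}, while the true ratio tends to $4/3$. In this limit, it underestimates the mean AoI by $40\%$.

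\begin{table}[ht]
\centering
\caption{Mean AoI of source-1 under three descriptions of the interference.}
\label{tab:ex}
\begin{tabular}{|c|c|c|c|}
\hline
$\lambda_2=\mu_2$ & Two-hop system & Poisson & MMPP of \cite{source}\\
\hline\hline
1 & 2.398 & 2.387 & 2.376\\ \hline
10 & 4.597 & 4.117 & 3.796\\ \hline
100 & 28.47 & 22.02 & 18.11\\ \hline
\end{tabular}
\end{table}

Next, take $\lambda_n=1$ for all $n$ and $\sigma=5$, as in the experiments of \cite{source}. Then $r_n<1$, so \eqref{eq:S} gives $S_3\le r/(4.5+r)$. By \eqref{eq:two},
\[
\frac{\E[\Delta_1]}{\Delta_{\rm P}}\le1+\frac{17}{16}\,\frac{r}{(4.5+r)(5+r)}<1.06 .
\]
Thus $0.98\,\Delta_{\rm P}<\E[\Delta_1]<1.06\,\Delta_{\rm P}$ in this setting, for every $N$ and all transmission rates.

\section{Conclusion}
In the two-hop system with exponential preemptive servers, an exact matrix-exponential description of the AoI can be exponentially large in the number of sources. For any prescribed accuracy $\varepsilon$, however, an interference model of order $\varepsilon^{-o(1)}$ suffices for every population and all rates, and it is built with a number of operations linear in $N$. The same holds for uniformly regular MAP interferers of fixed order. In the two-hop system, the Poisson model already gives the mean within the sharp factor $4/3$. We have not optimized the constants in Theorem~\ref{thm:main} or analyzed rounding errors, and we do not claim that the exponent $2/3$ or the constant $58/59$ is optimal. Our analysis does not cover non-exponential service at the tagged transmitter or at the shared server.

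\end{document}
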